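# Geometric proofs on the integers: polylogarithmic lag for totally unimodular formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proof by picture method of Zuckerberg (2016), a point $x$ is placed in the convex hull of a 0/1 set by drawing sets of measure $x_i$ in a measure space of one's choice. Drawn on the integers, such a picture is a schedule: a sequence of feasible points with average $x$. We show that for a totally unimodular system in $n$ variables with integral right-hand side, every point $x$ of the LP relaxation has a schedule whose first $t$ points sum to $tx$ up to an error $O(\log^2 n)$ in every coordinate, for all $t$. The bound depends neither on $t$ nor on the denominators of $x$. An error $\Omega(\log n)$ is unavoidable in the worst case, already for doubly stochastic matrices.

*Keywords:* Integer programming, Proof by picture, Total unimodularity, Fair scheduling, Discrepancy

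## 1. Introduction

The proof by picture method, presented in [20] and developed further in [10,4], certifies that $x$ lies in the convex hull of $\mathcal F\subseteq\{0,1\}^n$ by exhibiting sets $S_1,\dots,S_n$ of measures $x_1,\dots,x_n$ whose membership patterns belong to $\mathcal F$. Its applications mostly draw the sets on a line segment. Theorem 7 of [20], however, admits any finitely additive probability measure, and the use of other spaces is proposed there as a direction for research (see Section 2.3 of [4]). Here we draw the sets on the positive integers, with density as the measure. A picture then names a feasible solution for each time $t$, and so implements the fractional point in real time. Its quality is its *lag*, the largest difference between $|S_i\cap\{1,\dots,t\}|$ and $tx_i$.

Lag below 1 is attainable for the simplex [19], for a cardinality constraint [5], and for matroids [12] (see [2] for an efficient algorithm with constant lag). For a general $\mathcal F$ the lag may have to be of order $\sqrt n$ (Remark 16). In between lie the basic convex hull defining formulations of integer programming, the totally unimodular ones. The special case of doubly stochastic matrices is the problem of serving given rates in a crossbar switch [8,18]. See also [1] for recent work on fairness under matching and matroid intersection constraints.

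Two standard bounds are available for totally unimodular systems. Interleaving the points of a Carathéodory decomposition gives a lag linear in the dimension, which for an $n\times n$ switch is the $O(n^2)$ bound of [8]. Repeated halving, in the manner of Baum and Trotter [6], gives lag $O(\log T)$ if $Tx$ is integral. The second bound is unbounded as $x$ varies, and rounding $x$ first does not help, since any change in $x$ produces an error that grows linearly with time. To our knowledge, the previous bounds that depend on the dimension alone are polynomial in it.

We will prove (Theorem 13) that **lag $O(\log^2 n)$ is attainable for every totally unimodular system in $n$ variables with integral right-hand side, and every real point of its relaxation**. The constraints hold exactly at each step, and the bound applies to the activity of each row as well as to each variable. We will also derive a lower bound $\Omega(\log n)$ from a theorem of Schmidt [14]. The worst-case lag is thus determined up to a factor $O(\log n)$. We do not close this last gap.

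The difficulty is that the coordinates of $x$ can have polynomially many different orders of magnitude. An error in a rarely used coordinate persists for a long time, and the equations pass it on to the more frequently used coordinates. We route these errors along circuits with small overlap, so that each coordinate is disturbed by only $O(\log^2 n)$ orders of magnitude. The circuits are obtained from a girth argument like the one used for online Steiner forests in [3]. For graphs, cycle bases with the same overlap appear in [9], but we need regular matroids and a prescribed order of the elements. Signs are chosen with the hyperbolic cosine potential of [17].

## 2. Integer programming and schedules

We begin with notation and some standard facts. Throughout, $\log$ is to base 2, and inequalities, absolute values and roundings of vectors are taken coordinatewise.

**Definition 1.**

1. A *schedule* for $\mathcal F\subseteq\mathbb Z^E$ is a finite or infinite sequence $y^1,y^2,\dots$ of points of $\mathcal F$. For 0/1 points, its picture consists of the sets $S_e=\{t:y^t_e=1\}$.
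2. Its *lag* with respect to $x$ is $\sup_t\|y^1+\dots+y^t-tx\|_\infty$. For a finite schedule, $x$ is understood to be its average.
3. A subspace $W\subseteq\mathbb R^E$ is *regular* if it is the kernel of a totally unimodular matrix. A *circuit* of $W$ is a nonzero vector of $W$ of minimal support whose entries lie in $\{0,\pm1\}$.
4. A vector $c$ *conforms* to $u$ if $c_eu_e>0$ whenever $c_e\neq0$.
5. For $X\subseteq E$, we write $u|X$ for the restriction of $u$ to $X$, $W|X$ for $\{u|X:u\in W\}$, and $\mathbf 1_X$ for the indicator vector of $X$.

**Remark 2.** Let $A$ be totally unimodular and let $W=\ker A$. The following facts are standard [13,15].

(a) Each $u\in W$ is a nonnegative combination of circuits conforming to $u$. If $u$ is integral, the coefficients can be taken integral.

(b) Each $W|X$ is regular.

(c) If $Au$ is integral, then $u$ is a convex combination of integral vectors $u'$ with $Au'=Au$ and $\lfloor u\rfloor\le u'\le\lceil u\rceil$.

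In the rest of this section, and in Section 4 up to Theorem 12, $A$ is a totally unimodular matrix with at most $n$ columns, indexed by $E$, and $b$ is integral. We assume that $P=\{x\ge0:Ax=b\}$ is contained in $[0,1]^E$, and we put $\mathcal F=P\cap\mathbb Z^E$. The first lemma is the halving argument mentioned above.

**Lemma 3.** *Let $w\ge0$ be integral with $Aw=Tb$, where $T$ is a positive integer. Then there is a schedule for $\mathcal F$ with length $T$, sum $w$ and lag at most $\lceil\log T\rceil$.*

**Proof.** The case $T=1$ is trivial. Otherwise let $T'=\lfloor T/2\rfloor$, and round $T'w/T$ by Remark 2(c) to an integral $w'$. Then $Aw'=T'b$ and $0\le w'\le w$. Concatenate the schedules given by induction for $w'$ and $w-w'$. The piecewise linear function with values $0,w',w$ at times $0,T',T$ stays within 1 of $tw/T$. The partial sums stay within $\lceil\log T\rceil-1$ of that function. ■

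**Lemma 4.** *Two finite schedules for $\mathcal F$ with lags $L_1$ and $L_2$ can be interleaved into one with lag at most $L_1+L_2+1$.*

**Proof.** Let their lengths be $T_1,T_2$ and their averages $x^1,x^2$. Among the first $t$ terms, take $\lfloor tT_1/(T_1+T_2)\rfloor$ from the first schedule. The rounding contributes an error of at most $\|x^1-x^2\|_\infty\le1$. ■

Let $R$ be the power of two with $4n\le R<8n$. Consider a sum $\sum_i m_iv^i$, where $v^i\in\mathcal F$ and the $m_i$ are positive integers. Its *length* is $\sum_i m_i$, and the *level* of its $i$th term is $h(i)=\lfloor\log_R m_i\rfloor$. We call the sum *separated* if it has at most $R$ terms, all levels are at least 2, and all levels are congruent modulo 14.

**Lemma 5.** *Let $w$ and $T$ be as in Lemma 3. Then $w$ is the total of at most 14 separated sums and one sum, possibly empty, of length at most $R^3$. Their lengths add up to $T$.*

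**Proof.** Since $P$ is integral, Carathéodory's theorem writes $w$ as a nonnegative combination of at most $n+1$ points of $\mathcal F$, with coefficients adding up to $T$. Round the coefficients down. By Lemma 3, what is left over is a sum of at most $n$ points of $\mathcal F$. This gives a sum of length $T$ with at most $2n+1\le R$ terms. Set aside the terms with $m_i<R^2$, and group the others by level modulo 14. ■

## 3. Circuits with small overlap

We will need a bound on the weighted girth of regular matroids. It rests on two published results.

The first, from [7], is that a graph with $v\ge4$ vertices and $v+k$ edges, $k\ge2$, has a cycle of length at most $\frac{2(v+k)}{3k}(\log k+\log\log k+4)$.

The second is Seymour's decomposition theorem ([16]; see Chapter 13 of [13]), in the following form. If a regular matroid on $E$ is not graphic, cographic or isomorphic to $R_{10}$, then for some $h\in\{0,1,2\}$ there is a partition $(X_1,X_2)$ of $E$ with
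$$|X_1|,|X_2|\ge2^h,\qquad \operatorname{rk}(X_1)+\operatorname{rk}(X_2)-\operatorname{rk}(E)\le h. \tag{1}$$

**Lemma 6.** *There is a constant $\gamma$ with the following property. Let $M$ be a regular matroid on $E$ with nullity $k=|E|-\operatorname{rk}(E)\ge1$, let $\omega\in\mathbb R^E_+$, and let $g$ be the least $\omega$-weight of a circuit of $M$. Then*
$$g\,(k+2)\le\gamma\,\omega(E)\log(k+1).$$

**Proof.** We use induction on $|E|$. For $k\le5$, which covers $R_{10}$, the bound follows from $g\le\omega(E)$. Let $k\ge6$.

If $M$ is graphic, represent it by a connected graph. By continuity we may take the weights positive and rational. Subdivide the edges in proportion to their weights and apply the bound of [7].

If $M$ is cographic, it is the bond matroid of a connected graph with $k+1$ vertices. Each vertex star contains a bond, so $g(k+1)\le2\omega(E)$.

In the remaining case, a coloop can be deleted. One element of a series pair can be contracted and its weight added to the other. These operations preserve $g$ and $k$ and do not increase $\omega(E)$, so we may assume that the dual matroid $M^*$ is simple.

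Take a partition as in (1). The rank expression in (1) equals $\operatorname{rk}(X_i)+\operatorname{rk}^*(X_i)-|X_i|$ for either $i$. If $X_i$ were independent, it would therefore have rank at most $h$ in the simple binary matroid $M^*$, and so at most $2^h-1$ elements. Hence the restrictions of $M$ to $X_1$ and $X_2$ have nullities $k_1,k_2\in[1,k]$. By (1), $k_1+k_2\ge k-2$. Induction gives
$$g(k+2)\le g(k_1+2)+g(k_2+2)\le\gamma\bigl(\omega(X_1)+\omega(X_2)\bigr)\log(k+1).\qquad■$$

When $E$ is linearly ordered, we say that a nonzero vector *begins at* its first nonzero coordinate.

**Lemma 7.** *There is a positive integer $\kappa=\kappa(n)=O(\log^2 n)$ with the following property. Let $W\subseteq\mathbb R^E$ be regular, with $E$ linearly ordered and $|E|\le n$. Let $I$ be the set of coordinates at which some vector of $W$ begins. Then there are circuits $c^i$, $i\in I$, such that $c^i$ begins at $i$, $c^i_i=1$, and each $e\in E$ lies in the support of at most $\kappa$ of them.*

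**Proof.** By Remark 2(a), some circuit begins at each $i\in I$. Given $\omega\in\mathbb R^E_+$, let $\delta_i$ be the least weight of the support of such a circuit.

Let $J\subseteq I$ index the $k$ largest $\delta_i$. Restriction to $I$ is an isomorphism from $W$ to $\mathbb R^I$, so the vectors of $W$ that vanish on $I\setminus J$ form a regular space of dimension $k$. Each circuit of this space is a circuit of $W$ that begins in $J$. By Lemma 6, the $k$th largest $\delta_i$ is at most $\gamma\,\omega(E)\log(k+1)/(k+2)$. Summing over $k$ gives
$$\sum_{i\in I}\delta_i\le\Gamma\,\omega(E),\qquad\text{where }\Gamma=O(\log^2 n).$$

This holds for every $\omega$. By the minimax theorem there are random circuits $c^i$, beginning at $i$, such that the number $\ell_e$ of them that use $e$ has mean at most $\Gamma$ for each $e$. Draw them independently. Then $\mathbb E\sum_e2^{\ell_e}\le n\exp(\Gamma)$, so in some outcome every $\ell_e$ is at most $2\Gamma+\log n$. Finally, change signs so that $c^i_i=1$. ■

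## 4. Drawing one scale at a time

Fix a separated sum $w=\sum_i m_iv^i$ of length $T$. Delete the coordinates with $w_e=0$, and let $W=\ker A$. Let $h_1<\dots<h_r$ be the levels that occur, so that $r\le R$, and put $h_0=0$.

Place $e$ in the *class* $C_j$ if $h_j$ is the largest level of a term with $v^i_e=1$. Thus $C_1$ holds the most rarely used coordinates. Put $E_j=C_1\cup\dots\cup C_j$ and $E_0=\emptyset$.

Let $v^*$ be one of the points $v^i$ of level $h_r$. It vanishes on $E_{r-1}$. For $0\le j<r$ define
$$d^j=\sum_{i:\,h(i)>h_j}m_i(v^i-v^*)\in W.$$
Then $d^0=w-Tv^*$. Each $d^j$ vanishes on $E_j$, and if $j+1<r$ it is positive on $C_{j+1}$. Moreover,
$$R^{h_j}\le w_e\le R^{h_j+2}\quad(e\in C_j),\qquad T\le R^{h_r+2},\qquad\|d^j-d^0\|_\infty\le R^{h_j+2}. \tag{2}$$

Order $E$ class by class, starting with $C_1$, and take the circuits of Lemma 7. Let $U_j$ be the union of the supports of the $c^i$ with $i\in I\cap C_j$. Then $U_j$ is disjoint from $E_{j-1}$, and each coordinate lies in at most $\kappa$ of the sets $U_j$. The next lemma shows that changes to class $j$ can be absorbed within $U_j$.

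**Lemma 8.** *Let $1\le\beta\le j$, and let $u\in W|E_j$ vanish on $E_{\beta-1}$. Then $u$ is the restriction of some $\tilde u\in W$ supported on $U_\beta\cup\dots\cup U_j$. If $u$ is integral, $\tilde u$ can be taken integral. If $u$ is a circuit of $W|E_j$, then $\tilde u$ can be taken to be a circuit of $W$.*

**Proof.** Start with any extension of $u$ in $W$. As long as it is nonzero on $E_j$, it begins at some $i\in I\cap(E_j\setminus E_{\beta-1})$, and we cancel that coordinate by subtracting a multiple of $c^i$. Let $\tilde u$ be the total subtracted. If $u$ is integral, so are all the multipliers.

If $u$ is a circuit, choose a circuit of $W$ that conforms to $\tilde u$ and is nonzero on $E_j$. Its restriction to $E_j$ conforms to $u$, and so equals $u$ by minimality. ■

The construction will use three operations: rounding a point, extending a jump to the next class, and splitting an increment. Call a vector of $W|E_j$ *simple* if it is zero or a nonnegative circuit of $W|E_j$. The *origin* of a nonzero simple vector is the least $\beta$ such that it is nonzero on $C_\beta$.

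**Lemma 9.** *Let $1\le j<r$.*

*(a) If $y\in W$ is integral on $E_{j-1}$, there is a random $\xi\in W$ with mean zero and $|\xi|\le\mathbf 1_{U_j}$ such that $y+\xi$ is integral on $E_j$.*

*(b) If $a\in W|E_{j-1}$ is nonzero and simple with origin $\beta$, there is $a'\in W$ such that $a'|E_{j-1}=a$, the vector $a'|E_j$ is simple, and $|a'|\le\mathbf 1_{U_\beta\cup\dots\cup U_j}$.*

*(c) Let $g,\rho\in W|E_j$ vanish on $E_{j-1}$, with $g$ simple and $\rho$ nonnegative and integral. Then there are two pairs $(g',\rho')$ and $(g'',\rho'')$ of the same kind, and $\zeta\in W$ with $|\zeta|\le4\cdot\mathbf 1_{U_j}$, such that*
$$(g'+\rho')+(g''+\rho'')=g+\rho,\qquad(g'+\rho')-(g''+\rho'')=\zeta|E_j,$$
*and $\|\rho'\|_1,\|\rho''\|_1\le\frac34\|\rho\|_1$.*

**Proof.** (a) By Remark 2(c), some integral $y^\circ\in W$ agrees with $y$ on $E_{j-1}$. By Lemma 8, some $u\in W$ supported on $U_j$ agrees with $y-y^\circ$ on $E_j$. Use Remark 2(c) to round $u$ to a random integral $u'$ with mean $u$, and put $\xi=u'-u$.

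(b) Extend $a$ to a vector of $W$ and add a large multiple of $d^{j-1}$. The result equals $a$ on $E_{j-1}$ and is nonnegative on $E_j$. Among the circuits of $W|E_j$ that conform to its restriction, choose one that is nonzero on $E_{j-1}$. By minimality of $a$, this circuit equals $a$ there. Lift it by Lemma 8.

(c) By Remark 2, $\rho$ is a sum of nonnegative circuits. List them, and cut the list at the circuit where the accumulated 1-norm reaches half the total. This gives $\rho=\rho_1+g''+\rho_2$, with $g''$ simple and $\|\rho_i\|_1\le\frac12\|\rho\|_1$. (If $\rho=0$, all three terms are zero.) Put $g'=g$.

Lift $\rho_i$ to an integral vector supported on $U_j$, and round half of the lift by Remark 2(c). We obtain $\rho_i=\rho_i'+\rho_i''$, with nonnegative integral parts in $W|E_j$ whose difference has a lift bounded by $\mathbf 1_{U_j}$. Name the parts so that $\|\rho_i''\|_1\le\|\rho_i'\|_1$, and put
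$$\rho'=\rho_1'+\rho_2'',\qquad\rho''=\rho_1''+\rho_2'.$$
Each has 1-norm at most $(\frac12+\frac14)\|\rho\|_1$. By Lemma 8, $g'$ and $g''$ also have lifts bounded by $\mathbf 1_{U_j}$. A signed sum of the four lifts is the required $\zeta$. ■

The next lemma controls the errors caused by operations (a) and (c). Put
$$D=13\log R,\qquad\bar\nu=\kappa(D+2),\qquad\lambda=\sqrt{\ln(2n)/(2\bar\nu)},$$
and for $\nu\in\mathbb Z^E_+$ define
$$K(\nu)=\Bigl\{\eta\in\mathbb R^E:\ \sum_{e}\cosh(\lambda\eta_e)\exp(-2\lambda^2\nu_e)\le n\Bigr\}.$$
This set is convex, contains 0, and grows with $\nu$.

**Lemma 10.** *Let $\eta\in K(\nu)$. If $\xi$ is a random vector with mean zero and $|\xi|\le2\cdot\mathbf 1_U$, then $\eta+\xi\in K(\nu+\mathbf 1_U)$ for some outcome of $\xi$. If every $\nu_e\le\bar\nu$, then $\|\eta\|_\infty\le\sqrt{8\bar\nu\ln(2n)}$.*

**Proof.** For $e\in U$, Hoeffding's lemma gives
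$$\mathbb E\cosh(\lambda(\eta_e+\xi_e))\le\exp(2\lambda^2)\cosh(\lambda\eta_e).$$
The other coordinates do not change, so the first claim follows by averaging. For the second, $\exp(\lambda|\eta_e|)\le2n\exp(2\lambda^2\bar\nu)$, and we substitute the value of $\lambda$. ■

Let
$$L=\sqrt{8\bar\nu\ln(2n)}+2\kappa+1=O(\log^2 n).$$
Since $n$ is only an upper bound on $|E|$, we may assume it is large enough that $L+2\le R/2$.

The main step draws all classes except the last, with time rescaled to $[0,1]$. A jump made by one class must be extended again at every later class. We keep each jump attached to the left end of its time interval, so that the errors of these extensions replace one another and do not add up.

**Lemma 11.** *There is a function $y:[0,1]\to W$ with $y(0)=0$, $y(1)=d^0$ and $\|y(s)-sd^0\|_\infty\le L+1$, whose coordinates in $E_{r-1}$ are integral and nondecreasing.*

**Proof.** *The grids.* Put $N_0=1$, and for $1\le j<r$ put
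$$M_j=\lfloor R^{h_j-2}/N_{j-1}\rfloor,\qquad N_j=N_{j-1}(1+2^DM_j).$$
Recall that $2^D=R^{13}$, $h_1\ge2$, and $h_{j+1}\ge h_j+14$ for $j\ge1$. Induction shows that $M_j\ge1$ and
$$\tfrac12R^{h_j+11}\le N_j\le2R^{h_j+11}\qquad(1\le j<r). \tag{3}$$
Together with (2), this gives
$$\|d^j-d^0\|_\infty/N_j\le1/R\qquad(0\le j<r). \tag{4}$$
Grid $j$ divides $[0,1]$ into $N_j$ equal *cells*.

*The invariant.* Let $k^j=\sum_{i=1}^j\mathbf 1_{U_i}$, with $k^0=k^{-1}=0$, and let
$$p^j=k^j+k^{j-1}+(j/R)\mathbf 1_E.$$
The vectors $p^j$ increase with $j$ and have entries at most $2\kappa+1$. For $1\le\beta<j$ they satisfy
$$p^j\ge p^\beta+\mathbf 1_{U_\beta\cup\dots\cup U_j}+(1/R)\mathbf 1_E, \tag{5}$$
since $k^j-k^\beta$ counts the sets $U_{\beta+1},\dots,U_j$, and $k^{j-1}-k^{\beta-1}$ counts $U_\beta,\dots,U_{j-1}$.

At the end of stage $j$ we will have, at each point $s$ of grid $j$, a vector
$$y(s)=sd^0+\eta(s)+\pi(s)\in W,$$
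with $\eta=\pi=0$ at $s=0$ and $s=1$, such that:

1. Each $y(s)$ is integral on $E_j$, and the increment of $y|E_j$ over each cell is simple.
2. Each $\eta(s)$ lies in $K((D+2)k^j)$.
3. Each $\pi(s)$ satisfies $|\pi(s)|\le p^j$. If the increment of $y|E_j$ over the cell starting at $s$ is nonzero with origin $\beta$, then $|\pi(s)|\le p^\beta$.

These conditions are trivial for $j=0$.

Stage $j\ge1$ has $D+2$ rounds. During a round, a value of $\eta$ is formed by taking a convex combination of values from earlier rounds and adding a mean zero vector bounded by $2\cdot\mathbf 1_{U_j}$. The same vector is added to $y$. We always take an outcome provided by Lemma 10, separately for each point. This maintains condition 2. Together with the bound $|\pi|\le p^j$ verified below, it keeps $\|y(s)-sd^0\|_\infty\le L$ throughout.

*Round 1.* Apply Lemma 9(a) at each interior point of grid $j-1$. The values of $\pi$ and of $y|E_{j-1}$ do not change, and all values of $y$ are now integral on $E_j$.

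*Placing the jumps.* Let $[s,s']$ be a cell of grid $j-1$, and let $a$ be the increment of $y|E_{j-1}$ over it. If $a=0$ put $a'=0$, and otherwise take $a'$ from Lemma 9(b). At $s^+=s+1/N_j$ define
$$y(s^+)=y(s)+a'+d^j/N_j,\qquad\eta(s^+)=\eta(s),\qquad\pi(s^+)=\pi(s)+a'+(d^j-d^0)/N_j.$$
If $a=0$, then $|\pi(s^+)|\le p^j$ by (4) and the first part of condition 3. If $a\ne0$, the same bound follows from (4), (5) and the second part of condition 3. All further values of $\pi$ in this stage will be convex combinations of existing ones, so they too are bounded by $p^j$.

The increment of $y|E_j$ over $[s,s^+]$ is the simple vector $a'|E_j$. Note also that $y(s^+)$ and $y(s')$ agree on $E_{j-1}$.

*Round 2.* Divide each $[s^+,s']$ into $M_j$ equal blocks. At the new division points, interpolate $y$, $\eta$ and $\pi$ linearly and then apply Lemma 9(a).

By (3), the block length $2^D/N_j$ lies between $\frac12R^{2-h_j}$ and $2R^{2-h_j}$. For $e\in C_j$ we have $d^0_e=w_e$. By (2), the increment of $y_e$ over a block therefore lies in
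$$[\tfrac12R^2-2L,\ 2R^4+2L]\subseteq[0,3R^4].$$
So the increment of $y|E_j$ over a block has the form $g+\rho$ of Lemma 9(c), with $g=0$ and $\|\rho\|_1\le R^5$.

*Rounds 3 to $D+2$.* Bisect the blocks $D$ times. For an interval with increment $g+\rho$, take $\zeta$ from Lemma 9(c). At the midpoint, interpolate $y$, $\eta$ and $\pi$, and add one of $\pm\zeta/2$ to $y$ and $\eta$, as selected by Lemma 10. The two halves then have increments $g'+\rho'$ and $g''+\rho''$ on $E_j$, in some order.

Since $(3/4)^DR^5<1$, every remainder $\rho$ is zero after the last round. We have reached grid $j$, and condition 1 holds.

It remains to check the second part of condition 3. A nonzero increment over a cell $[s,s^+]$ has the same origin as the increment $a$ over $[s,s']$, and $\pi(s)$ has not changed. Every other nonzero increment has origin $j$, for which the first part suffices.

*Completion.* After stage $r-1$, extend $y$ to each half-open cell $[s_0,s_1)$ by
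$$y(s)=y(s_0)+(s-s_0)d^{r-1}.$$
This keeps $y|E_{r-1}$ constant on the cell, and by (4) it adds at most 1 to the error. ■

We can now remove the dependence on $T$ from Lemma 3.

**Theorem 12.** *Let $w\ge0$ be integral with $Aw=Tb$, where $T$ is a positive integer. Then there is a schedule for $\mathcal F$ with length $T$, sum $w$ and lag $O(\log^2 n)$.*

**Proof.** By Lemmas 3, 4 and 5, it suffices to treat a separated sum with $T\ge R^3$. Take $y$ from Lemma 11 and put $Y(t)=y(t/T)+tv^*$. Then
$$Y(0)=0,\qquad Y(T)=w,\qquad AY(t)=tb,\qquad\|Y(t)-tw/T\|_\infty\le L+1.$$
The coordinates of $Y$ in $E_{r-1}$ are integral and nondecreasing.

Choose integers $0=t_0<\dots<t_q=T$ with gaps between $R^3$ and $2R^3$. Round each $Y(t_i)$ to an integral $z^i$ by Remark 2(c). This leaves the coordinates in $E_{r-1}$ unchanged. For $e\in C_r$, (2) gives $w_e/T\ge R^{-2}$, so
$$z^{i+1}_e-z^i_e\ge R-2(L+2)\ge0.$$
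Hence $0=z^0\le z^1\le\dots\le z^q=w$. Apply Lemma 3 to each $z^{i+1}-z^i$ and concatenate. The lag is at most $L+2+\log(2R^3)$. ■

Our main theorem follows by passing to standard form and taking a limit.

**Theorem 13.** *There is an absolute constant $C$ with the following property. Let $B$ be a totally unimodular matrix with $n\ge2$ columns, and let $x\in\mathbb R^n$. Then there are $y^1,y^2,\ldots\in\mathbb Z^n$ such that, for every $t$,*
$$\lfloor x\rfloor\le y^t\le\lceil x\rceil,\qquad\lfloor Bx\rfloor\le By^t\le\lceil Bx\rceil, \tag{6}$$
$$\Bigl\|\sum_{s\le t}y^s-tx\Bigr\|_\infty\le C\log^2 n,\qquad\Bigl\|\sum_{s\le t}By^s-tBx\Bigr\|_\infty\le C\log^2 n. \tag{7}$$
*In particular, if $Bx\le c$ with $c$ integral, then $By^t\le c$ for all $t$. If $Tx$ is integral for a positive integer $T$, the sequence can be chosen with period $T$ and with sum $Tx$ over each period.*

**Proof.** After repeated rows are deleted, $B$ has at most $n^2+n+1$ rows by Heller's theorem [11]. Introduce $u=y-\lfloor x\rfloor$ and $\sigma=By-\lfloor Bx\rfloor$, and consider the system
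$$Bu-\sigma=\lfloor Bx\rfloor-B\lfloor x\rfloor,\qquad u+u'=\mathbf 1,\qquad\sigma+\sigma'=\mathbf 1,\qquad u,u',\sigma,\sigma'\ge0.$$
It is totally unimodular, has $O(n^2)$ variables, and defines a subset of the unit cube.

Suppose that $Tx$ is integral. Apply Theorem 12 to $T$ times the solution corresponding to $y=x$, and repeat the resulting schedule periodically. This gives (7). A variable with total zero is zero at every step, so (6) holds as well.

For arbitrary $x$, the inequalities (6) define a rational polytope that contains $x$. Approximate $x$ by rational points of this polytope. Their schedules take values in the finite set of its integral points, so some subsequence of the schedules converges term by term. The limit satisfies (6) and (7). ■

## 5. Matchings, paths and a lower bound

Taking $B$ to be the incidence matrix of a bipartite graph or of a directed graph gives ordered versions of three classical decomposition theorems.

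**Corollary 14.** *The following hold with absolute implied constants.*

*(a) For every doubly stochastic $n\times n$ matrix $X$ there are permutation matrices $\Pi_1,\Pi_2,\dots$ such that, for all $t$, every entry of $\Pi_1+\dots+\Pi_t-tX$ is $O(\log^2 n)$ in absolute value.*

*(b) Every bipartite multigraph with $n$ vertices and maximum degree at most $T$ has a proper edge coloring with colors $1,\dots,T$ with the following property. If two vertices are joined by $w$ edges, then for each $t\le T$ the number of these edges with color at most $t$ is $tw/T\pm O(\log^2 n)$.*

*(c) For every unit source–sink flow $x$ in an acyclic digraph with $n$ arcs, there is a sequence of source–sink paths whose first $t$ members use each arc $e$ a total of $tx_e\pm O(\log^2 n)$ times, for all $t$.*

In contrast with the case of one matroid, no constant bound is possible here. We use Schmidt's theorem [14], which states that there is $c>0$ such that, for any $u_1,\dots,u_n\in[0,1)$, some $t\le n$ and $\alpha\in[0,1]$ satisfy
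$$\bigl|\,|\{s\le t:u_s<\alpha\}|-t\alpha\,\bigr|\ge c\log n.$$

**Theorem 15.** *For each $n\ge2$ there is a doubly stochastic $n\times n$ matrix with respect to which every infinite sequence of permutation matrices has lag at least $(c\log n-1)/2$.*

**Proof.** Index the rows by $0,\dots,n-1$ and the columns by $1,\dots,n$. Let the nonzero entries be
$$X_{0,j}=1/n\quad(1\le j\le n),\qquad X_{i,i}=1-i/n,\quad X_{i,i+1}=i/n\quad(1\le i<n).$$
A permutation matrix within this support is determined by the column $J$ assigned to row 0. Its entry $(i,i+1)$ is 1 exactly when $J\le i$.

Consider a sequence with finite lag $\Lambda$. It uses entries outside the support only finitely often. Take $n$ consecutive terms after the last such use, and let their columns be $J_1,\dots,J_n$. For all $t\le n$ and $0\le i\le n$,
$$\bigl|\,|\{s\le t:J_s\le i\}|-ti/n\,\bigr|\le2\Lambda.$$
Put $u_s=(J_s-1)/n$. Then $u_s<\alpha$ if and only if $J_s\le\lceil n\alpha\rceil$. Schmidt's theorem now gives $2\Lambda+1\ge c\log n$. ■

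**Remark 16.** Integrality of the polytope alone does not imply a polylogarithmic lag. Let $H$ be a Hadamard matrix of order $n\ge2$, let $\mathcal F$ consist of the vectors $(\mathbf 1+h)/2$ for the columns $h$ of $H$, and let $x$ be their average. If $z$ counts the uses of these points in the first $n/2$ steps, the error at that time is $\frac12H(z-\frac12\mathbf 1)$. Its Euclidean norm is at least $n/4$, so the lag is at least $\sqrt n/4$.

For totally unimodular formulations, Theorems 13 and 15 place the worst-case lag between $\Omega(\log n)$ and $O(\log^2 n)$. Whether $O(\log n)$ is always attainable remains open.
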